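# The Price of Being Watched: A Fourth-Root Law for Safe Opponent Exploitation

Claude

*Autonomous unpublished manuscript*

## Abstract

A player who combines minimax safety with regret minimization has two opponents in mind. She must lose at most $O(1)$ to one who watches her and adapts, and she hopes to exploit one who does not. We ask how the optimal regret depends on which of these guarantees has to survive adaptivity. For games in which she sees one of $X$ information sets and then moves once, we determine the answer for every full-support comparator, up to logarithmic factors. With two actions, the rarer of probability $\delta$, safety adds $X^{1/4}\sqrt{T/\delta}$ to the usual regret $\sqrt{XT}$. The exponent $1/4$ becomes $0$ if safety is only needed against oblivious opponents, and $1/2$ if low regret is also needed against adaptive ones. Without the safety requirement there is no such separation. With two moves, the exponent is $1/2$ in the worst case, even against stationary opponents.

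## 1 Introduction

Alice plays a fair zero-sum game against Bob for $T$ rounds and observes only her own information sets (infosets) and costs. Müller et al. (2025) showed that she need not choose between minimax play and learning. Suppose a comparator strategy gives every action sequence probability at least $\delta$. Their algorithm has regret at most $1$ to this comparator and regret $\tilde O(\delta^{-1}\sqrt{XH^3T})$ to every strategy, where $X$ counts Alice's infosets and $H$ her moves. Their lower bound is of order $\sqrt{T/\delta}$.

The two guarantees serve different purposes. The first protects Alice from a strong Bob, who studies her play and reacts to it. The second lets her profit from a weak Bob, and it translates into winnings when he is *oblivious*, that is, when his play does not depend on hers. For ordinary bandit learning this distinction leaves the optimal expected regret unchanged. We ask whether the same is true here.

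**Question 1.** *What is the least regret against oblivious opponents that is compatible with safety against adaptive ones? Does Alice pay for the mere possibility that Bob is watching?*

She does, and the rate differs from both rates obtained by fixing a single kind of opponent. Suppose Alice moves once and has two actions, and the comparator gives the rarer one probability $\delta$ at each infoset. Up to logarithms, the optimal regret is $\sqrt{XT}$ plus the following term.

| | Regret against oblivious Bob | Regret against adaptive Bob |
|---|---|---|
| **Safe against oblivious Bob** | $\sqrt{T/\delta}$ | $X^{1/2}\sqrt{T/\delta}$ |
| **Safe against adaptive Bob** | $X^{1/4}\sqrt{T/\delta}$ | $X^{1/2}\sqrt{T/\delta}$ |

For $\delta=1/X$, the three rates are $X^{1/2}\sqrt T$, $X^{3/4}\sqrt T$ and $X\sqrt T$. The bounds of Müller et al. leave the whole range from $X^{1/2}\sqrt T$ to $X^{3/2}\sqrt T$ open.

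**Contributions.**

- We answer Question 1 for one-move games, for any number of actions and every full-support comparator. The algorithm earns a small bankroll as soon as it can *detect* a weakness, before it can locate one, and reinvests this bankroll in exploration (Section 3.2).
- We prove a matching lower bound. Safety against a watching opponent forces Alice to sample almost exactly as the comparator does, so she cannot outperform a passive statistical test (Section 3.3).
- We determine the other entries of the table, again for every full-support comparator. For a bounded number of actions, the three regimes are governed by the $\ell_\infty$, $\ell_2$ and $\ell_1$ norms of the inverse margins.
- We show that the improvement can disappear when Alice must move before receiving her information (Section 4).

### 1.1 Related Work

The closest work is Müller et al. (2025). For a single infoset, Hu et al. (2026a) improved their upper bound to the optimal $\tilde O(\sqrt{T/\delta})$. All entries of our table coincide in that case. Hu et al. (2026b) treat combinatorial semi-bandits, where the square root of the log-size of the action set multiplies $\sqrt{T/\delta}$ in their bound.

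For a deterministic comparator, Lattimore (2015) showed that risk $B$ forces regret $\Omega(\min\{T,AT/B\})$ with $A$ actions. Marinov and Zimmert (2021) showed that an adaptive opponent can multiply this price by the number of contexts. I am not aware of earlier work on the mixed requirement of Question 1, or of a fourth-root rate for safe learning.

The algorithms use several known ideas.

- Risking only past winnings is the principle of Ganzfried and Sandholm (2015). Qian and Wei (2026) also pay for exploration with negative regret.
- Doubling the stake in phases, and running Prod (Cesa-Bianchi et al., 2007) with a prior concentrated on the comparator, are due to Even-Dar et al. (2008).
- Learning the size of a bet separately from its direction follows Cutkosky and Orabona (2018).
- The reinvestment step uses a variant of Exp3.P (Auer et al., 2002) with a biased prior as in Lattimore (2015). Its random learning rates resemble the random multi-scale schedules of Wei and Luo (2021).

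Among the lower bounds, the fourth root is the classical rate of signal detection (Ingster and Suslina, 2003). Our adaptive opponent hides his information like the insider of Kyle (1985). The two-move bound uses the moment-matching priors of Lepski et al. (1999) and Cai and Low (2011).

## 2 Preliminaries

**Notation.** We write $\Delta_A$ for the simplex, $e_a$ for its vertices, and $z_+=\max\{z,0\}$. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide polylogarithmic factors. Throughout, $A\ge2$ and the horizon $T$ is known.

> **Protocol 1 (One-move games).** Alice is given a comparator $\mu^c=(\mu^c_x)_{x\in[X]}$ with $\mu_x^c\in\Delta_A$. In round $t=1,\dots,T$:
> 1. Bob and chance fix an infoset $x_t\in[X]$ and costs $c^t\in[-1,1]^A$.
> 2. Alice sees $x_t$, chooses $a_t$, and suffers and observes $c^t(a_t)$.

This covers extensive-form games with $H=1$. As in Müller et al., the regret to a strategy $\mu$ is
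$$\mathcal R(\mu)=\mathbb E\sum_{t=1}^T\big(c^t(a_t)-\langle\mu_{x_t},c^t\rangle\big).$$
We call $\mathcal R(\mu^c)$ the *risk* and $\max_\mu\mathcal R(\mu)$ the *regret*. If $\mu^c$ is a min-max strategy of a fair game, the risk bounds Alice's expected loss.

**Opponents.** Bob is *adaptive* if $(x_t,c^t)$ may depend on all earlier rounds. He is *oblivious* if the sequence $(x_t,c^t)_t$ is independent of Alice's randomness, and *stationary* if it is also i.i.d.

**Three measures of the comparator.** Let $\delta_x=\min_a\mu^c_x(a)$ and $\delta=\min_x\delta_x>0$. Define
$$\kappa_\infty=\frac1\delta,\qquad \kappa_2=\max\frac{\sqrt{KJ}}{\gamma},\qquad \kappa_1=\sum_x\frac1{\delta_x}.$$
The maximum is over all $\gamma$ and $1\le J\le K$ such that at least $K$ infosets each have at least $J$ actions of comparator probability at most $\gamma$.

We have $\kappa_\infty\le\kappa_2\le\kappa_1$. Sorting the $\delta_x$ shows that $\kappa_2$ lies between $(1+\ln X)^{-1/2}$ and $A^{1/2}$ times the Euclidean norm of $(1/\delta_x)_x$.

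## 3 One-Move Games

In the upper bounds we assume $T\ge X/\delta$. We may also assume that $T$ exceeds an absolute constant, since otherwise Alice can play $\mu^c$. We rescale costs to $[0,1]$ and prove that the risk is at most $1/2$.

Let $L=\lceil10\ln T\rceil$. An event holds *with high probability* (w.h.p.) if it fails with probability $O(T^{-2})$. Each elementary failure below has probability at most $2e^{-L}$, and a run involves $\tilde O(T^2)$ of them, so we take union bounds without comment.

### 3.1 From Safe Learning to Earning a Bankroll

Let $g_t(a)=\langle\mu^c_{x_t},c^t\rangle-c^t(a)$ be the gain of action $a$ over the comparator. Let $\mathbb E_t$ condition on everything before Alice's randomization in round $t$.

A *class* is a set $\mathcal C\subseteq[X]\times[A]$, whose elements we call *candidates*. It has *type* $(K,J,\gamma)$ if it meets $K$ infosets, its largest number of candidates at one infoset is $J$, and $\mu^c_x(a)\ge\gamma\ge\delta$ on $\mathcal C$. Then $J\gamma\le1$ and $\gamma T\ge K$. Its *advantage* on a set $I$ of rounds is
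$$G(I)=\sum_x\ \max_{a:(x,a)\in\mathcal C}\Big(\sum_{t\in I:\,x_t=x}g_t(a)\Big)_+ .$$
The advantage is subadditive in $I$, and one round changes it by at most $1$.

**Definition 3.1.** A *$(w,W,\Theta)$-earner* for $\mathcal C$ is a procedure that plays at most $T$ rounds and records in each a bounded number $Y_t$ with $\mathbb E_tY_t=\mathbb E_t\,g_t(a_t)$. It halts once its *balance* $\sum_tY_t$ reaches $W$. It must satisfy two conditions.

1. Against every Bob, the balance never falls below $-w$.
2. Against every fixed sequence, w.h.p. the advantage on the rounds played so far never exceeds $\Theta$.

To verify condition 2, we may ignore the halting rule and show that w.h.p. the balance is at least $W$ in the first round with $G\ge\Theta-1$. This round is deterministic. When earners are run in succession, their thresholds $\Theta$ add.

**Blocks.** Given $K$ infosets and an integer $1\le n\le T/K$, cut the successive visits to each infoset into *blocks* of $n$ visits. There are at most $M=\lfloor2T/n\rfloor$ blocks, which we number in order of appearance. If $G_b$ is the advantage on the rounds of block $b$ so far, then $G\le\sum_bG_b$. For $n=\lfloor T/K\rfloor$ we have $M\le4K$.

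Exp3 has expected regret at most $\sqrt{2An\ln A}$ on a block, also against adaptive opponents (Bubeck and Cesa-Bianchi, 2012). Running one copy per block therefore gives regret at most $R_0:=6\sqrt{XAT\ln A}$. Alice can afford this once she has earned $R_0$.

> **Algorithm 1.** Alice is given $Q\le T/2$ earners, each with $w=1/T$ and $W=R_0$. She hands each round to a uniformly random earner. As soon as one of them halts, she runs blockwise Exp3 for the remaining rounds.

**Lemma 3.1.** *Algorithm 1 has risk at most $1/2$ against every Bob. If each pair $(x,a)$ is a candidate of some earner with threshold at most $\Theta$, the regret against oblivious Bob is at most $Q^2\Theta+R_0+O(1)$. The same holds against adaptive Bob if these earners satisfy condition 2 against him.*

*Proof.* Let $\tau\le T$ be the last round before the switch. The total balance at $\tau$ is always at least $-Q/T$, and it is at least $R_0-Q/T$ if the switch occurs. Its expectation is Alice's expected gain up to $\tau$. After the switch she loses at most $R_0$ in expectation, so the risk is at most $Q/T$.

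For a deterministic policy $\pi$, the same accounting gives
$$\mathcal R(\pi)\le\mathbb E\sum_{t\le\tau}g_t(\pi(x_t))+Q/T+R_0 .$$
Assign each pair to one earner as in the hypothesis. Round $t$ goes to the earner of $(x_t,\pi(x_t))$ with conditional probability $1/Q$. So the expectation above is $Q$ times the expected sum over such rounds. That sum is at most the total advantage of these earners on their own rounds, which is w.h.p. at most $Q\Theta$. For oblivious Bob, condition 2 applies after conditioning on his sequence and on the allocation of rounds. ∎

### 3.2 Upper Bound

**Theorem 3.1.** *Let $T\ge X/\delta$. There is an algorithm with risk at most $1$ against every adaptive Bob and regret*
$$\tilde O\Big(\sqrt{T(XA+\kappa_2)}\Big)$$
*against every oblivious Bob. Against adaptive Bob, the same algorithm has regret $\tilde O(\sqrt{T\kappa_1})$.*

**Theorem 3.2.** *Let $T\ge X/\delta$. There is an algorithm with risk at most $1$ and regret $\tilde O\big(\sqrt{T(XA+\kappa_\infty)}\big)$ against every oblivious Bob.*

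**Our Algorithm.** We supply Algorithm 1 with earners built from three components. The first bets on individual actions, so it profits only once it has found a good action at some infoset.

**Lemma 3.2 (Betting on actions).** *For every $W>0$, a class of type $(K,J,\gamma)$ has a $\big(1/T,\ W,\ \tilde O(\sqrt{KT/\gamma}+W)\big)$-earner. It satisfies condition 2 against adaptive Bob as well.*

The second profits earlier. It tilts each candidate in proportion to its observed cumulative gain. Its winnings are then essentially a sum of squares with the diagonal removed, which is the usual statistic for detecting many weak signals.

**Lemma 3.3 (Betting on a sum of squares).** *A class of type $(K,J,\gamma)$ has a $(1/T,\sqrt{J\gamma T},\Theta)$-earner with*
$$\Theta=\tilde O\Big((KJ)^{1/4}\sqrt{T/\gamma}+\sqrt{JT/\gamma}+\sqrt{KJT}\Big).$$

These winnings can be far below $R_0$, and they do not reveal where Bob is weak. The third component concentrates them on a few randomly chosen blocks, learns those blocks quickly, and reinvests the proceeds.

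**Lemma 3.4 (Reinvesting).** *Let a class meet $K$ infosets with at most $J$ candidates each. For any comparator and any $1\le W\le W'$, it has a $\big(W,\ W',\ \tilde O(\sqrt{KJT}+JT/W+W')\big)$-earner.*

The term $JT/W$ is the price that Lattimore (2015) found for a single infoset. Against an oblivious opponent, it is not multiplied by $K$.

**Regret Analysis.** The three lemmas and Theorem 3.2 are proved in Appendix A.

*Proof of Theorem 3.1.* Group the pairs $(x,a)$ by the interval $[\gamma,2\gamma)$, with $\gamma=2^i\delta$, that contains $\mu^c_x(a)$. Within a group, sort the infosets dyadically by their number of pairs. This yields $O(L^2)$ classes.

In a class of type $(K,J,\gamma)$, each of the $K$ infosets has at least $J/2$ actions of probability below $2\gamma$. Hence
$$\sqrt{K\min\{J,K\}}/\gamma\le3\kappa_2,\qquad K/\gamma\le2\kappa_1 .$$

Give each class two earners with target $R_0$. One is that of Lemma 3.2. The other runs Lemma 3.3 and then Lemma 3.4 with $W=\sqrt{J\gamma T}$, for which $JT/W=\sqrt{JT/\gamma}$. Both keep their balance at least $-1/T$.

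If $J>K$, the first has threshold $\tilde O(\sqrt{T\kappa_2}+R_0)$. If $J\le K$, the second does. Against adaptive Bob, the first always has threshold $\tilde O(\sqrt{T\kappa_1}+R_0)$, and $\kappa_1\ge XA$. Lemma 3.1 completes the proof. ∎

### 3.3 Lower Bound

**Theorem 3.3.** *Fix any full-support $\mu^c$, any $B\ge1$, and $T\ge10^{10}B^2X/\delta$. Consider an algorithm with risk at most $B$ against every stationary Bob.*

- *(a) Some oblivious Bob forces regret $\Omega\big(\sqrt{T(XA+\kappa_\infty)}\big)$.*
- *(b) If the risk is at most $B$ against every adaptive Bob, some stationary Bob forces regret $\Omega(\sqrt{T\kappa_2})$.*
- *(c) Some adaptive Bob forces regret $\Omega\big(\sqrt{T\kappa_1/(1+\ln X)}\big)$.*

Together with Theorems 3.1 and 3.2, this gives the optimal regret $\tilde\Theta\big(\sqrt{T(XA+\kappa)}\big)$ in all four cases of the table, with $\kappa=\kappa_\infty$, $\kappa_2$ or $\kappa_1$. Parts (b) and (c) hold in a fair zero-sum game in which $\mu^c$ is a min-max strategy.

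The idea behind (b) is that a watching Bob can turn Alice's deviations against her while barely changing what she observes. So, when the costs are pure noise, the total squared Hellinger distance between her play and $\mu^c$ is typically $O(B^2)$. This is too little to concentrate her exploration anywhere. The proof is in Appendix A.3.

## 4 Extensive-Form Games

We now use the full model of Müller et al. It consists of a tree-structured game with perfect recall, $H$ moves, $X$ infosets, $A$ actions and stage costs in $[-1,1]$. Alice observes her own trajectory. A strategy is represented by the products $\mu(x,a)$ of her action probabilities along the path to $(x,a)$. The comparator has *margin* $\delta$ if all $\mu^c(x,a)\ge\delta$. Both proofs are in Appendix B.

### 4.1 Upper Bound

As a benchmark, we record that the method of Lemma 3.2 extends to trees.

**Proposition 4.1.** *For a comparator of margin $\delta$ and $T\ge X/\delta$, some algorithm has risk at most $1$ and regret $\tilde O(\sqrt{H^3XT/\delta})$ against every adaptive Bob.*

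### 4.2 Lower Bound

For general trees, no choice of opponent model improves the dependence on $X$.

**Theorem 4.1.** *There are constants $c,C>0$ with the following property. Let $X\ge C$, $\delta\le c/\ln X$ and $T\ge CX/\delta$. There is a game with $H=A=2$, $X$ infosets and a comparator of margin $\delta$ in which risk at most $1$ against all stationary opponents implies regret at least $c\sqrt{XT/\delta}/\ln^{3/2}X$ against one of them.*

In this game Alice pays an entry fee before she sees her infoset. Detecting a weakness is then not enough. She must decide whether it is worth the fee, and this is almost as hard as learning it.

## 5 Conclusion

In one-move games, a player who guards against adaptive opponents can exploit an oblivious one about as soon as the comparator's own observations would detect his weakness, provided an unconstrained learner could exploit it by then. She cannot guarantee to do so sooner. The logarithmic factors here are not optimized, and the results assume a known horizon of order at least $X/\delta$. For deeper games we determined only the worst-case dependence on $X$, $\delta$ and $T$. A characterization for each tree and comparator remains open.

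## A Deferred Proofs for One-Move Games

### A.1 Auxiliary Lemmas

Let $y_t$ be adapted with $|y_t|\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp\sum_{s\le t}(\lambda y_s-\lambda\mathbb E_sy_s-\lambda^2\mathbb E_sy_s^2)$ is a supermartingale for $|\lambda|\le1$. By Ville's inequality, the following hold w.h.p. for all $t$.

- **(C1)** If all $y_s\ge0$, then $\sum_{s\le t}y_s\le2\sum_{s\le t}\mathbb E_sy_s+L$.
- **(C2)** If $\sum_s\mathbb E_sy_s^2\le v$ surely and $v\ge L$, then $|\sum_{s\le t}(y_s-\mathbb E_sy_s)|\le2\sqrt{vL}$.

To *test* action $a$, Alice flips a fair coin. She either plays $a$ and records $Z=-c^t(a)$, or plays $a'\sim\mu^c_{x_t}$ and records $Z=c^t(a')$. Then $|Z|\le1$, and both $Z$ and her gain have mean $g_t(a)/2$. At infosets outside its class, an earner plays $\mu^c$ and records $0$.

**Lemma A.1 (Prod).** *Let $r_t\in\mathbb R^N$ satisfy $\eta|r_t(i)|\le1/2$. Put $w_1(i)=\eta\epsilon/N$, $w_{t+1}(i)=w_t(i)(1+\eta r_t(i))$ and $p_t=w_t/(1+\sum_iw_t(i))$. Then for all $t$ and $i$,*
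$$\sum_{s\le t}\langle p_s,r_s\rangle\ge-\epsilon+\frac1\eta\Big(\sum_{s\le t}\ln(1+\eta r_s(i))-\ln\frac N{\eta\epsilon}\Big)_+ .$$

*Proof.* Let $\Omega_t=1+\sum_iw_t(i)$. Then $\ln(\Omega_{t+1}/\Omega_t)\le\eta\langle p_t,r_t\rangle$, $\ln\Omega_1\le\eta\epsilon$, and $\Omega_{t+1}\ge\max\{1,w_{t+1}(i)\}$. ∎

**Lemma A.2 (One block).** *Consider a block of at most $n$ rounds whose candidates have comparator probability at least $\gamma$. Against adaptive Bob, Alice can record $Y_t\le1$ with $\mathbb E_tY_t=\mathbb E_tg_t(a_t)$ so that the block's balance is always at least $-T^{-2}$, and w.h.p. at all times*
$$2\sum_tY_t\ge-T^{-2}+\big(G_b-10L\sqrt{n/\gamma}\big)_+ .$$

*Proof.* If $\gamma n<1$, then $G_b\le n<\sqrt{n/\gamma}$, so playing the comparator and recording $0$ suffices.

Otherwise apply Lemma A.1 to the candidates with $\eta=\frac14\sqrt{\gamma/n}$ and $\epsilon=T^{-2}$. Play
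$$\mu^t=\mu_x^c+\tfrac12\sum_ap_t(a)(e_a-\mu_x^c)\ \ge\ \mu_x^c/2 .$$
Let $\hat c^t(a)=c^t(a)\mathbb 1\{a_t=a\}/\mu^t(a)$ and $r_t(a)=\langle\mu_x^c-e_a,\hat c^t\rangle$. Record
$$Y_t=\tfrac12\langle p_t,r_t\rangle=\langle\mu_x^c-\mu^t,\hat c^t\rangle\le1 .$$

Each $r_t(a)$ is a difference of two variables in $[0,2/\gamma]$ with means at most $1$. So $\eta|r_t(a)|\le1/2$ and $\mathbb E_tr_t(a)^2\le4/\gamma$. Also $\mathbb E_tr_t(a)=g_t(a)$.

Since $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$, Ville's inequality gives, w.h.p. at all times,
$$\sum_t\ln(1+\eta r_t(a))\ge\eta\sum_tg_t(a)-8\eta^2n/\gamma-L .$$
Finally, $\ln(A/(\eta\epsilon))\le L$ and $8\eta n/\gamma+2L/\eta\le10L\sqrt{n/\gamma}$. ∎

**Lemma A.3 (Random intensities).** *Let $f\in(0,1]$ and $\lambda_b=\min\{1,f/U_b\}$, where $U_1,\dots,U_M$ are independent and uniform on $(0,1]$. Then $\mathbb E\lambda_b=f(1+\ln(1/f))$ and $\mathbb E\lambda_b^2\le2f$. If $fM\ge L$ and fixed numbers $G_b\ge0$ satisfy $\sum_bG_b\ge20M\rho$, then w.h.p.*
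$$\sum_b(G_b-\rho/\lambda_b)_+\ge fM\rho .$$

*Proof.* The moments follow by integration. Blocks with $G_b\ge2\rho/f$ surely contribute at least $G_b/2$, so we are done if their total is at least $2M\rho$. Blocks with $G_b<2\rho$ total at most $2M\rho$.

We may thus assume that the remaining blocks total at least $16M\rho$. Each of them satisfies $\lambda_b\ge2\rho/G_b$ with probability $fG_b/(2\rho)$, and then contributes at least $\rho$. The expected number of such blocks is at least $8fM$. By Chernoff's bound there are at least $4fM$, except with probability $e^{-fM}$. ∎

### A.2 Upper Bound

**Proof of Lemma 3.2.** Use Lemma A.2 on blocks of length $n=\lfloor T/K\rfloor$. At most $\min\{T,4K\}$ blocks appear. So the balance is always at least $-1/T$, and w.h.p. twice the balance is always at least $G-1-40L\sqrt{KT/\gamma}$. ∎

**Proof of Lemma 3.3.** Use blocks of length $n=\lfloor T/K\rfloor$. A *cell* $k=(b,a)$ is a block together with one of its candidates. Put
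$$W=\sqrt{J\gamma T}\ge1,\qquad v=L\gamma T/K\ge L,\qquad D=8\sqrt{vL}.$$
Let $h(z)=z^2/(2D)$ for $|z|\le D$ and $h(z)=|z|-D/2$ otherwise. Then $|h'|\le1$, and $h'$ is $1/D$-Lipschitz.

*The procedure.* In round $t$, Alice chooses stakes $s_t(a)\in[-1,1]$ for the candidates at $x=x_t$. She tests each candidate with probability $\gamma/2$, these events being exclusive. With the remaining probability she samples so that the overall law of her action is
$$\mu^t=\mu^c_x+\frac\gamma4\sum_as_t(a)(e_a-\mu^c_x).$$
This is possible because, entrywise,
$$\mu^t-\frac\gamma4\sum_a(e_a+\mu^c_x)\ge\Big(1-\frac{J\gamma}2\Big)\mu^c_x-\frac\gamma2\sum_ae_a\ge0 .$$

Let $y_t(k)$ be the test outcome if cell $k$ is tested in round $t$, and $0$ otherwise. Its mean $m_t(k)$ is $\gamma g_t(a)/4$ during block $b$ and $0$ outside it. So $Y_t=\sum_as_t(a)y_t(b,a)$ has the mean required by Definition 3.1.

To define the stakes, put
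$$S_t(k)=\sum_{s\le t}y_s(k),\qquad r_t=\sum_kh'(S_{t-1}(k))\,y_t(k)\in[-1,1].$$
Let $p_t$ come from Lemma A.1 with $N=1$, $\eta=1/(2W)$ and $\epsilon=1/T$. Set $s_t(a)=p_t\,h'(S_{t-1}(b,a))$. Then $Y_t=p_tr_t$, so the balance is at least $-1/T$ against every Bob.

*Reduction to a potential.* Fix Bob's sequence and a round $t$. Sums over $s$ run up to $t$. By (C1) there are w.h.p. at most $W^2+L$ tests, which bounds $\sum_sr_s^2$. Lemma A.1 and the inequality $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$ give
$$\sum_sY_s\ge\sum_sr_s-3LW .$$
Write $S_k=S_t(k)$ and $V_k=\sum_sy_s(k)^2$. The Lipschitz bound on $h'$ gives
$$\sum_sr_s\ge\sum_k\Big(h(S_k)-\frac{V_k}{2D}\Big).\tag{1}$$

Let $\bar S_k=\sum_sm_s(k)$, which is deterministic, and let $\zeta_s(k)=\sum_{j\le s}(y_j(k)-m_j(k))$. By (C2) and (C1), w.h.p. $|\zeta_s(k)|\le D/4$ and $V_k\le2v$ for all $s$ and $k$.

*Cells with $|\bar S_k|>D/2$.* Here $|S_k|\ge|\bar S_k|/2\ge D/4$, so $h(S_k)\ge|S_k|/8\ge|\bar S_k|/16$. Also $V_k/(2D)\le D/(64L)\le|\bar S_k|/32$. The cell contributes at least $|\bar S_k|/32$ to (1).

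*Cells with $|\bar S_k|\le D/2$.* Here $|S_k|\le D$, so the cell contributes $(S_k^2-V_k)/(2D)$. Expanding $S_k^2-V_k=\sum_{s\ne s'}y_s(k)y_{s'}(k)$ yields
$$\frac{S_k^2-V_k}{2D}=\frac{\bar S_k^2-\sum_sm_s(k)^2}{2D}+\sum_s\alpha_s(k)\big(y_s(k)-m_s(k)\big),$$
where $\alpha_s(k)=(\bar S_k-m_s(k)+\zeta_{s-1}(k))/D$.

These coefficients are predictable, and w.h.p. they lie in $[-1,1]$. Clip them to this interval and apply (C2) to $\sum_k\alpha_s(k)y_s(k)$, summed over the cells of this case. At most one cell is tested per round, so these variables are bounded by $1$ and their conditional second moments sum to at most $LW^2$. The martingale terms therefore total at least $-2LW$ w.h.p. Moreover, $\sum_{k,s}m_s(k)^2\le J\gamma^2T/16$.

*Conclusion.* Combining the two cases, w.h.p.
$$\sum_sY_s\ge\frac1{32}\sum_k\min\Big\{|\bar S_k|,\frac{\bar S_k^2}D\Big\}-\frac{J\gamma^2T}{32D}-5LW .$$
The balance thus reaches $W$ if the sum over $k$ is at least $F:=192LW+J\gamma^2T/D$.

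In each of the at most $4K$ blocks, pick a cell with $|\bar S_k|\ge\gamma G_b/4$. These values total some $P\ge\gamma G/4$. Either the values above $D$ or the remaining ones total at least $P/2$. By Cauchy–Schwarz, the sum over $k$ is at least $\min\{P/2,\ P^2/(16KD)\}$. It therefore suffices that
$$G\ge\frac4\gamma\big(2F+4\sqrt{KDF}\big).$$
Using $J\gamma\le1$, we find
$$\frac F\gamma\le192L\sqrt{JT/\gamma}+\sqrt{KJT},\qquad\frac{KDF}{\gamma^2}=1536L^2\sqrt{KJ}\,\frac T\gamma+KJT .$$
This gives the claimed $\Theta$. ∎

**Proof of Lemma 3.4.** By repeated doubling, it suffices to treat $W'=2W$. Let
$$n=\Big\lfloor\min\Big\{\frac TK,\frac{W^2}{144L^4J}\Big\}\Big\rfloor .$$
If $n<J$, then $T<\sqrt{KJT}+12L^2JT/W$, so playing the comparator suffices. Otherwise put
$$\sigma=\sqrt{Jn},\qquad\rho=144L\sigma,\qquad f=\min\Big\{1,\frac W{12ML\sigma}\Big\}.$$
Then $J\le\sigma\le n$, $W\ge12L^2\sigma$ and $fM\ge\min\{M,L\}$.

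*The procedure.* Draw $\lambda_1,\dots,\lambda_M$ as in Lemma A.3. Block $b$ uses the rate $\eta=\lambda_b/(4\sigma)\le1/(4J)$ and keeps scores $S(a)$ for its candidates, initially zero. In each of its rounds, set
$$p(a)=\frac{\eta^2e^{\eta S(a)}}{1+\eta^2\sum_{a'}e^{\eta S(a')}},\qquad q(a)=\frac{p(a)}2+2\eta .$$
Note that $\sum_aq(a)\le1$. With probability $q(a)$, test $a$ and record $Y=Z$. Otherwise play the comparator and record $Y=0$. Then add
$$\tilde Z(a)=\frac{Z\,\mathbb 1_a+\eta}{q(a)}$$
to each $S(a)$, where $\mathbb 1_a$ indicates a test of $a$.

If the balance falls below $1-W$, play the comparator and record $0$ from then on. Since $|Y|\le1$, this ensures condition 1. We analyze the process without this rule and show that w.h.p. the rule is never triggered.

*The cost of exploring.* Let $\Phi_b=\eta^{-1}\ln(1+\eta^2\sum_ae^{\eta S(a)})\ge0$, which is initially at most $\eta J$. Let $\xi=\sum_a\eta\mathbb 1_a/q(a)\in[0,1/2]$, which has conditional mean at most $\eta J$. Since $p=2q-4\eta$,
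$$\sum_ap(a)\tilde Z(a)\le2Y+4\xi+2\eta J,\qquad\eta\sum_ap(a)\tilde Z(a)^2\le4\xi+\eta/2 .$$
As $|\eta\tilde Z(a)|\le1$, one round increases $\Phi_b$ by at most the sum of the two left sides. This is at most $2Y+8\xi+3\eta J$.

Let $\Lambda=\sum_b\lambda_b$. The sum of $\eta J$ over all rounds is at most $\Lambda\sigma/4$. By (C1), w.h.p. $\sum\xi\le\Lambda\sigma/2+L$ and $\Lambda\le3fML$. Summing over the blocks that have appeared, we get at all times
$$2\sum Y\ \ge\ \sum_b\Phi_b-5\Lambda\sigma-8L\ \ge\ \sum_b\Phi_b-23fML\sigma\ \ge\ \sum_b\Phi_b-2(W-1).\tag{2}$$
In particular, the stopping rule is not triggered.

*The gain.* Each factor $\exp(\eta g_t(a)/2-\eta\tilde Z(a))$ has conditional mean at most $1$. So w.h.p. $S(a)\ge\frac12\sum_tg_t(a)-L/\eta$ in every block. Since $1/\eta\le4nM\le8T$, we have $2\ln(1/\eta)\le L$. Therefore
$$\Phi_b\ge(G_b/2-2L/\eta)_+\ge\tfrac12(G_b-\rho/\lambda_b)_+ .$$

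Consider the first round with $G\ge20M\rho+12W$. The numbers $G_b$ at that round are deterministic. We claim that $\sum_b(G_b-\rho/\lambda_b)_+\ge12W$ w.h.p. If $f<1$, this is Lemma A.3, because $fM\ge L$ and $fM\rho=12W$. If $f=1$, all $\lambda_b$ equal $1$ and the claim is immediate.

By (2), the balance is then at least $2W$. Finally, $M\sigma=O(\sqrt{KJT}+L^2JT/W)$. ∎

**Proof of Theorem 3.2.** Fix Bob's sequence and let all pairs be candidates. Let
$$n=\lfloor\min\{T/X,\ A\delta T/(4L)\}\rfloor .$$
If $n<A$, then $T\le\sqrt{XAT}+2\sqrt{LT/\delta}$, so playing $\mu^c$ suffices. Otherwise put $\sigma=\sqrt{An}$, $\rho=15L\sigma$ and $f=A\delta/4$. Then $fM\ge L$ and $M\sigma=\tilde O(\sqrt{XAT}+\sqrt{T/\delta})$.

*A random comparator.* Draw the $\lambda_b$ as in Lemma A.3, and let $\beta=\mathbb E\lambda_b^2\le A\delta/2\le1/2$. Let $\mathbf u$ be the uniform distribution, and set $\mu'_x=(\mu^c_x-\beta\mathbf u)/(1-\beta)\in\Delta_A$. For a block $b$ of infoset $x$, define
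$$\tilde\mu_b=\tfrac12\mu^c_x+\tfrac12\big(\lambda_b^2\mathbf u+(1-\lambda_b^2)\mu'_x\big).$$
Then $\mathbb E\tilde\mu_b=\mu^c_x$. Because Bob's sequence is fixed, the risk equals the expected regret to $\tilde\mu$ over all $T$ rounds. From now on Alice treats these blocks as infosets and $\tilde\mu$ as her comparator.

Let $\tilde G_b$ and $G_b$ be the advantages relative to $\tilde\mu$ and $\mu^c$. They are the inner products of $\tilde\mu_b$ and $\mu^c_x$ with the same nonnegative vector, namely the block's cumulative costs minus their minimum. Since $\tilde\mu_b\ge\mu^c_x/2$, we have $\tilde G_b\ge G_b/2$. If $\lambda_b\le2\sqrt f$, then $\tilde\mu_b\le2\mu^c_x$, and so $\tilde G_b\le2G_b$.

*First phase.* Alice runs Lemma A.2 in each block, with $\gamma=\lambda_b^2/(2A)$, until the total balance reaches $\sigma$. The balance stays at least $-1/T$, and w.h.p. at all times
$$2\sum Y\ge-1+\sum_b(\tilde G_b-\rho/\lambda_b)_+ .\tag{3}$$
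Apply Lemma A.3 to the fixed numbers $G_b/2$ at the first round with $\sum_bG_b\ge40M\rho$. It shows that w.h.p. the phase has ended by that round.

At the end of the phase the balance is at most $\sigma+1$. Using (3) for the blocks with $\lambda_b>2\sqrt f$, we get w.h.p.
$$\sum_b\tilde G_b\le2(40M\rho+1)+(2\sigma+3)+\sum_b\frac\rho{\lambda_b}\mathbb 1\{\lambda_b>2\sqrt f\}.$$
The last sum has mean at most $M\rho/4$. So the expected advantage over this phase is $\tilde O(M\sigma)$.

*Remaining phases.* Alice next runs Lemma 3.4 with $K\le M$, $J=A$, $W=\sigma$ and $W'=6\sqrt{MAT\ln A}$. Its threshold is $\tilde O(M\sigma)$. She then switches to blockwise Exp3, whose regret to $\tilde\mu$ and to every fixed strategy is at most $W'$. The accounting of Lemma 3.1 gives risk at most $1/T$ and regret $\tilde O(M\sigma)$. ∎

### A.3 Lower Bound

**The game.** Fix $K$ infosets. Chance draws one of them uniformly and shows it to both players. Alice chooses $a$, and Bob chooses $z\in\{\pm1\}^A$. Alice's cost is a random sign $u$ with mean $(z_a-\langle\mu^c_x,z\rangle)/2$.

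The strategy $\mu^c$ has expected cost zero against every $z$, and a uniform $z$ gives every action expected cost zero. So the game is fair and $\mu^c$ is a min-max strategy. Bob can realize any mean cost vector $m\in[-\frac12,\frac12]^A$ with $\langle\mu^c_x,m\rangle=0$.

Let $P_0$ be the law of the transcript $(x_t,a_t,u_t)_t$ when $m=0$ throughout. Let $\mu^t_x$ be the law of $a_t$ given the earlier transcript and $x_t=x$. As a function of the transcript, it depends only on Alice's algorithm.

The KL divergence between a fair sign and a sign of mean $m$, with $|m|\le1/2$, is at most $m^2$ in either direction. We combine this with the chain rule and Pinsker's inequality.

**The directions.** Suppose each of the $K$ infosets has $J\le A/2$ actions of probability at most $\gamma$, where $\delta\le\gamma\le1$. Note that $\gamma T\ge10^{10}B^2K$. At infoset $x$, pair the $J$ least likely actions $a_j$ with the $J$ most likely actions $a_j'$, and define
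$$v_{xj}=-e_{a_j}+\frac{\mu^c_x(a_j)}{\mu^c_x(a'_j)}\,e_{a'_j}.$$
These vectors have disjoint supports and entries in $[-1,1]$. They satisfy $\langle\mu^c_x,v_{xj}\rangle=0$ and $\langle\mu^c_x,|v_{xj}|\rangle\le2\gamma$.

**Lemma A.4 (Safe play stays close to the comparator).** *Let $\Gamma=10^8B^2$ and*
$$d_t=\frac1K\sum_{x,a}\frac{(\mu^t_x(a)-\mu^c_x(a))^2}{\mu^t_x(a)+\mu^c_x(a)}\le2,\qquad E=\Big\{\sum_{t\le T}d_t>\Gamma\Big\}.$$
*If the risk is at most $B$ against every adaptive Bob, then $P_0(E)\le0.025$.*

*Proof.* Let $\phi=(\mu_x^t-\mu_x^c)/(\mu_x^t+\mu_x^c)$ entrywise, and let $\alpha=1/(100\sqrt\Gamma)$. While $\sum_{s<t}d_s\le\Gamma$, Bob plays $m=\alpha(\phi-\langle\mu_x^c,\phi\rangle\mathbf 1)$. Afterwards he plays $m=0$. Call the resulting law $P_1$.

In an active round Alice's expected cost is $\alpha d_t$. Hence $\alpha\Gamma P_1(E)\le B$, that is, $P_1(E)\le0.01$.

In such a round, the mean of $m(a_t)^2$ is at most
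$$\frac{2\alpha^2}K\sum_x\langle\mu^t_x+\mu^c_x,\phi^2\rangle=2\alpha^2d_t .$$
So $\mathrm{KL}(P_1\|P_0)\le2\alpha^2(\Gamma+2)\le4\cdot10^{-4}$, and the total variation distance is below $0.015$. ∎

**Proof of Theorem 3.3(b).** Take $(K,J,\gamma)$ attaining $\kappa_2$. Replace $J$ by $\min\{J,\lfloor A/2\rfloor\}\ge J/3$. Put $c=10^{-4}$ and $\varepsilon^2=c\sqrt{KJ}/(\gamma T)$.

For each $k=(x,j)$, independently draw $\theta_k=\pm1$ with probability $1/(4J)$ each, and $\theta_k=0$ otherwise. Given $\theta$, Bob is stationary with means $\varepsilon\sum_j\theta_{xj}v_{xj}$. Let $\bar P$ be the resulting mixture. We first show that $\bar P(E)\le0.04$.

*Truncation.* For this step, modify Alice so that she plays $\mu^c$ from the first round in which $\sum_td_t$ would exceed $\Gamma$. The probability that this happens equals the original probability of $E$, under both $P_0$ and $\bar P$. After the modification, $\sum_td_t\le\Gamma\le\gamma T/K$ surely.

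For $p\ge0$ and $q>0$ we have $p\le3q+3(p-q)^2/(p+q)$. Hence
$$w_t(k):=\frac1K\langle\mu^t_x,v_k^2\rangle\le\frac{6\gamma}K+3d_t(k),$$
where $d_t(k)$ is the part of $d_t$ coming from the two actions of $k$. In particular,
$$\varepsilon^2\sum_tw_t(k)\le s:=9\varepsilon^2\gamma T/K=9c\sqrt{J/K}\le1 .$$

*The posterior barely moves.* The likelihood ratios of $\theta_k=\pm1$ against $\theta_k=0$ are
$$\Lambda_t^\pm=\prod_{i\le t:\,x_i=x}\big(1\pm\varepsilon v_k(a_i)u_i\big).$$
Under $P_0$ they are martingales of mean $1$. In round $t$, their squares grow in conditional mean by the factor $1+\varepsilon^2w_t(k)$. So $(\Lambda^\pm_t)^2\exp(-\varepsilon^2\sum_{i\le t}w_i(k))$ is a supermartingale, and $\mathrm{Var}_0\,\Lambda^\pm_t\le e^s-1\le2s$.

The posterior of $\theta$ is a product measure, and its mean satisfies $|\hat\theta_t(k)|\le\min\{1,|\Lambda_t^+-\Lambda_t^-|/(2J)\}$. Thus $\mathbb E_0\hat\theta_t(k)^2\le2s/J^2$. The chain rule gives
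$$\mathrm{KL}(P_0\|\bar P)\le\varepsilon^2\,\mathbb E_0\sum_{t,k}w_t(k)\hat\theta_{t-1}(k)^2\le\frac{12\varepsilon^2\gamma Ts}J+3\varepsilon^2\Gamma\le108c^2+3c .$$
The total variation distance is below $0.013$. With Lemma A.4, this gives $\bar P(E)\le0.04$.

*Regret.* Return to the unmodified algorithm. Let $F$ be the fraction of the $K$ infosets with some $\theta_{xj}=1$. Then $\mathbb EF\ge1-e^{-1/4}>0.22$. The best response costs at most $-\varepsilon F$ per round.

By Cauchy–Schwarz, Alice's conditional expected cost in round $t$ is at least $-\varepsilon\sqrt{2d_t}$. Outside $E$, these costs sum to at least $-\varepsilon\sqrt{2\Gamma T}\ge-0.1\varepsilon T$. On $E$, her conditional regret in each round is still nonnegative, because Bob is stationary. So the regret, averaged over $\theta$, is at least
$$(0.22-0.04-0.1)\,\varepsilon T=\Omega\big((KJ)^{1/4}\sqrt{T/\gamma}\big)=\Omega(\sqrt{T\kappa_2}).$$
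Some fixed $\theta$ attains this bound. ∎

For the other two parts take $J=1$, write $v_x=v_{x1}$, and let $N_t=\sum_{s\le t}|v_{x_s}(a_s)|$.

**Lemma A.5.** *If the risk is at most $B$ against every stationary Bob, then $P_0(N_T>30\gamma T)\le0.2$.*

*Proof.* Let Bob play $m=\alpha(|v_x|-\langle\mu^c_x,|v_x|\rangle\mathbf 1)$ with $\alpha=1/(20\sqrt{\gamma T})$, and call the law $P_1$. The risk bound gives $\alpha(\mathbb E_1N_T-2\gamma T)\le B$, so $\mathbb E_1N_T\le3\gamma T$. Since $m(a)^2\le\alpha^2(|v_x(a)|+2\gamma)$, we have $\mathrm{KL}(P_1\|P_0)\le5\alpha^2\gamma T=1/80$. Markov's and Pinsker's inequalities finish the proof. ∎

**Proof of Theorem 3.3(a).** A bandit with $A$ actions and $n\ge A$ rounds has a prior over i.i.d. instances that forces regret $\Omega(\sqrt{An})$ on every algorithm (Auer et al., 2002). Showing each infoset for $\lfloor T/X\rfloor$ rounds, with independent instances, gives $\Omega(\sqrt{XAT})$. This proves the claim if $\delta>1/60$.

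Otherwise take $K=1$ and $\gamma=\delta$. Let Bob play $m=\varepsilon v_x$ with $\varepsilon^2=1/(400\delta T)$. Stop the transcript when $N_t$ first exceeds $30\delta T$. Its divergence from the stopped law under $P_0$ is at most $31\varepsilon^2\delta T<0.08$.

By Lemma A.5 and Pinsker's inequality, $N_T\le30\delta T\le T/2$ with probability at least $0.6$. The regret to the rarest action is at least $\varepsilon\,\mathbb E(T-N_T)\ge0.3\varepsilon T$. ∎

**Proof of Theorem 3.3(c).** Let $\gamma$ be the $K$-th smallest $\delta_x$, with $K$ chosen to maximize $K/\gamma$. Then $K/\gamma\ge\kappa_1/(1+\ln X)$. Put $\varepsilon^2=K/(124\gamma T)$, and draw independent fair signs $\theta_x$.

Bob keeps numbers $\hat\theta(x)$, initially zero. At infoset $x$ he plays
$$m=\varepsilon\big(\theta_x-\hat\theta(x)\big)v_x ,$$
and he then adds $\varepsilon v_x(a_t)u_t(1-\hat\theta(x)^2)$ to $\hat\theta(x)$.

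By induction and Bayes' rule, $\hat\theta(x)$ is the posterior mean of $\theta_x$. So each $u_t$ is conditionally a fair sign. The transcript has law exactly $P_0$, and Alice's expected cost is zero.

Stop the martingale $\hat\theta$ when $N_t$ first exceeds $30\gamma T$. The stopped martingale has expected squared norm at most $31\varepsilon^2\gamma T=K/4$. By Lemma A.5, the unstopped one satisfies $\mathbb E\sum_x\hat\theta(x)^2\le K/2$ in every round.

Consider the fixed strategy that plays the rarest action where $\theta_x=1$ and follows $\mu^c$ elsewhere. Its expected cost per round is
$$-\frac\varepsilon K\sum_x\mathbb E\Big[\frac{1+\theta_x}2\big(\theta_x-\hat\theta(x)\big)\Big]=-\frac\varepsilon{2K}\sum_x\big(1-\mathbb E\hat\theta(x)^2\big)\le-\frac\varepsilon4 .$$
For some fixed $\theta$, the regret is therefore at least $\varepsilon T/4=\Omega(\sqrt{KT/\gamma})$. ∎

## B Deferred Proofs for Extensive-Form Games

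### B.1 Upper Bound

**Proof of Proposition 4.1.** Rescale stage costs to $[0,1]$. Balanced online mirror descent has expected regret at most $R_1=O(\sqrt{H^3XAT\ln A})$ against adaptive opponents (Bai et al., 2022; the form in expectation is in Müller et al., 2025, Appendix C).

Apply Lemma A.1 to the $N\le A^X$ deterministic strategies $\pi$, with $\epsilon=1/T$ and $\eta=\sqrt{\delta X/T}/(4H)$. Play
$$\mu^t=\mu^c+\tfrac12\sum_\pi p_t(\pi)(\pi-\mu^c)\ge\mu^c/2 .$$
Let $\hat c^t(x,a)$ be the observed stage cost divided by $\mu^t(x,a)$ on Alice's trajectory, and zero elsewhere. For any strategy $\mu$, the variable $\langle\mu,\hat c^t\rangle$ lies in $[0,2H/\delta]$. It is unbiased for the cost of $\mu$, which is at most $H$.

Set $r_t(\pi)=\langle\mu^c-\pi,\hat c^t\rangle$. Then $\eta|r_t(\pi)|\le1/2$ and $\mathbb E_tr_t(\pi)^2\le4H^2/\delta$. Record $Y_t=\frac12\langle p_t,r_t\rangle=\langle\mu^c-\mu^t,\hat c^t\rangle\le H$. Switch to balanced mirror descent after the first round $\tau$ in which the balance reaches $R_1$, and put $\tau=T$ if there is no such round.

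As in Lemma 3.1, the risk is at most $1/T$. Lemma A.1 and $\ln(1+z)\ge z-z^2$ give
$$\mathbb E\sum_{t\le\tau}r_t(\pi)\le2(R_1+H)+1+\frac{4\eta H^2T}\delta+\frac{\ln(NT/\eta)}\eta .$$
The regret exceeds this by at most $R_1+1$. Since $A\le1/\delta$, it is $\tilde O(\sqrt{H^3XT/\delta})$. ∎

### B.2 Lower Bound

We use the following fact (Cai and Low, 2011, Lemma 1, combined with Bernstein's theorem on polynomial approximation of $|z|$). For every even $k\ge2$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $k$ and
$$4\omega:=\int|z|\,d\nu_1-\int|z|\,d\nu_0\ge c_0/k,$$
where $c_0>0$ is an absolute constant.

**Proof of Theorem 4.1.** Let $k=O(\ln X)$ be the least even number with $k!\ge(20X)^2$. Let $\bar z$ be the midpoint of the two integrals above. Put
$$K=X-2,\qquad N_0=\lceil30\delta T/\omega\rceil,\qquad\varepsilon^2=K/N_0 .$$
For suitable $c$ and $C$, the hypotheses give $K\omega^2\ge5$, $N_0\le T/2$ and $1/(\delta T)\le\varepsilon\le1$.

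*The game.* At the root Alice stays out or enters. Staying out leads to a dummy infoset and costs nothing. If she enters, she pays a sign chosen by Bob, and chance then deals one of $K$ infosets uniformly. There Bob chooses a sign $\xi$, and her two actions cost $\xi$ and $-\xi$. The comparator enters with probability $2\delta$ and is uniform at the second move, so it has margin $\delta$.

For $\theta\in[-1,1]^K$, let Bob give the entry cost mean $\varepsilon\bar z$ and, independently, give $\xi$ mean $\varepsilon\theta_x$. Entering and then responding optimally costs $\varepsilon(\bar z-\frac1K\sum_x|\theta_x|)$.

Draw the $\theta_x$ i.i.d. from $\nu_0$ or from $\nu_1$. By Chebyshev's inequality, with probability at least $0.95$ this cost is at least $\omega\varepsilon$ under $\nu_0$, and at most $-\omega\varepsilon$ under $\nu_1$. Call such a $\theta$ *typical*.

*Safety limits the number of entries.* Let $N$ be the number of rounds in which Alice enters. For a typical $\theta$ under $\nu_0$, the risk bound gives
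$$\omega\varepsilon\,\mathbb EN\le2\delta\varepsilon T+1\le3\delta\varepsilon T .$$
So $N>N_0$ has probability at most $0.15$ under the $\nu_0$ mixture.

*The two mixtures look alike.* Whether $N>N_0$ is determined by the first $N_0$ pairs $(x,\xi)$ dealt after entering, together with randomness that does not depend on $\theta$. Condition on the dealt infosets, and let $n_x$ be the count of $x$. The signs at different infosets are independent.

Under $\nu_i$, the signs at $x$ have density $\sum_{S\subseteq[n_x]}\varepsilon^{|S|}\big(\int z^{|S|}d\nu_i\big)\prod_{l\in S}\xi_l$ relative to the uniform law. By Cauchy–Schwarz and Parseval's identity, the squared total variation distance between the two laws is at most $\sum_{j>k}\binom{n_x}j\varepsilon^{2j}$.

Since $\mathbb E\binom{n_x}j\le(N_0/K)^j/j!$, this has mean at most $\sum_{j>k}1/j!\le1/k!$. Summing the distances over $x$ bounds the overall total variation distance by $K/\sqrt{k!}\le0.05$.

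*Regret.* Under $\nu_1$, with probability at least $0.75$, the vector $\theta$ is typical and $N\le N_0\le T/2$. For a typical $\theta$, each round in which Alice stays out adds at least $\omega\varepsilon$ to her regret. For every $\theta$, no round has negative conditional regret. So some $\theta$ forces regret at least
$$\tfrac38\,\omega\varepsilon T=\Omega\big(\omega^{3/2}\sqrt{XT/\delta}\big)=\Omega\big(\sqrt{XT/\delta}\,/\ln^{3/2}X\big).\qquad∎$$
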